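# Generalized continuous covers for the 0-1 knapsack problem with a single continuous variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous cover inequality of Marchand and Wolsey attaches one facet of the mixed 0-1 knapsack polyhedron to a cover. The cover variables receive their smallest possible coefficients, and the other variables are lifted by a superadditive function. We show that only one heaviest variable of the cover needs its smallest coefficient. The other cover coefficients may be raised arbitrarily and the exact lifting function remains superadditive, even when the overflow is replaced by any convex function of the total weight.

The resulting family contains every facet, apart from bounds on the binary variables, through the two points given by the cover with and without that heaviest variable. We determine which members define facets, and exhibit one outside all five families of Marchand and Wolsey. For every large $n$ there is an instance with $n$ binary variables in which a single cover gives at least $(n/(11\log_2 n))^n$ facets in closed form, whereas no instance has more than $n!+2n$ facets.

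**Key words.** mixed 0-1 knapsack – covers – superadditive lifting – facets

## 1. Introduction

This paper concerns the mixed 0-1 knapsack set

$$Y=\Big\{(y,s)\in B^n\times R_+:\ \sum_{j\in N}a_jy_j\le b+s\Big\},$$

with $B=\{0,1\}$, $N=\{1,\dots,n\}$, positive weights $a_j$, and $b\ge 0$.

Marchand and Wolsey [12] found five families of facets of conv($Y$). Two come from pure knapsack polytopes. The other three start from a cover $C$ and an element $k\in C$, and lift an inequality in $y_k$ and $s$. Lifting the rest of $C$ first gives the continuous cover inequality, and lifting it last gives the continuous reverse cover inequality. Their main theorem [12, Propositions 7 and 9] gives both facets explicitly, using the fact that a superadditive lifting function makes the order of lifting irrelevant [9], [15]. For other sequences they only bound the coefficients, and they leave non-sequential lifting aside.

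Later work treats general integer variables [2] and bounded continuous variables [13], and combines rounding with bounds in the mingling and $n$-step mingling inequalities [3], [4]. Ahmed and Atamtürk [1] lift inequalities for a concave function of the total weight. The result closest to ours is that of Shi, Prokopyev and Zeng [14]. They prove that the exact lifting functions in [1] are subadditive, which extends the theorem of [12] to that setting. Li, Wang, Chen and Dai [11] extend this approach to bounded integer variables. Both [12] and [14] produce one inequality for each set and each direction of lifting.

Our main result, Proposition 3, frees the coefficients on $C$. If a heaviest element $k$ of $C$ has its smallest possible coefficient, the exact lifting function is superadditive for every valid choice of the others. This contains the theorems of [12] and [14]. It also describes all liftings, sequential or not, of the starting inequality in $y_k$ and $s$.

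Section 2 sets up notation and an example. Section 3 proves the main result and its reverse version, gives a closed form under a condition on the weights, and sharpens the coefficient bounds of [12]. Section 4 constructs instances in which one cover yields $n^{(1-o(1))n}$ facets. This is optimal up to the $o(1)$ term, and compares with at most $2^{n+1}$ continuous cover and reverse cover inequalities in total. Section 5 gives two conditions under which lifting and separation for a given cover and its heaviest element take polynomial time. Section 6 discusses limitations.

## 2. The mixed 0-1 knapsack problem

For a convex function $h:R\to R$, let

$$Y_h=\Big\{(y,s)\in B^n\times R:\ h\Big(\sum_{j\in N}a_jy_j\Big)\le s\Big\}.$$

The set $Y$ is the case $h(x)=(x-b)^+$. We write $x(A)=\sum_{j\in A}x_j$, denote the incidence vector of $A$ by $\chi^A$, and put $p(A)=(\chi^A,h(a(A)))$.

The polyhedron conv($Y_h$) is full-dimensional. Its facets that do not involve $s$ are the bounds $0\le y_j\le1$. We call the others *proper*, and write them as $\pi y\le\pi_0+s$. The following facts are standard; for the volume argument see [16].

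**Proposition 1.**

i) *The proper facets correspond to the vertices of*
$$\Pi=\{(\pi,\pi_0):\ \pi(A)-\pi_0\le h(a(A))\ \text{ for all }A\subseteq N\}.$$

ii) *There are at most $n!$ proper facets.*

*Proof.* A point of $\Pi$ gives a facet exactly when it is tight for $n+1$ sets with affinely independent incidence vectors. This says that its active constraints have rank $n+1$, and i) follows.

A proper facet projects onto a full-dimensional polytope in $[0,1]^n$ with integer vertices, so the projection has volume at least $1/n!$. If two projections share an interior point, the two affine functions agree on an open set and the facets coincide. This proves ii). □

We use the terminology of [12].

**Definition 1.** *A pair $(k,C)$ with $k\in C\subseteq N$ is a $k$-cover for $Y$ if $\lambda=a(C)-b$ satisfies $0<\lambda<a_k$. A pair $(k,T)$ with $k\in T\subseteq N$ is a $k$-reverse-cover if $\mu=b-a(N\setminus T)$ satisfies $0<\mu<a_k$.*

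Given a $k$-cover, fix $y_j=1$ on $C\setminus\{k\}$ and $y_j=0$ outside $C$. A *lifted continuous cover inequality* is obtained from $\lambda y_k\le s$ by releasing the fixed variables one at a time, each with the strongest valid coefficient. It defines a facet containing $p(C)$ and $p(C\setminus\{k\})$ [12, Proposition 10].

**Example 1.** Let $Y$ be defined by

$$9y_1+9y_2+9y_3+7y_4+7y_5+7y_6+18y_7+26y_8\le 46+s.$$

The set $C=\{1,\dots,6\}$ is a 1-cover with $\lambda=2$. Its continuous cover inequality is

$$2y_1+2y_2+2y_3+2y_4+2y_5+2y_6+4y_7+5y_8\le 10+s.\tag{1}$$

We shall see that the same cover also gives the facet

$$2y_1+4y_2+4y_3+3y_4+3y_5+3y_6+6y_7+9y_8\le 17+s,\tag{2}$$

which belongs to none of the five families of [12]. □

## 3. Generalized continuous cover inequalities

### 3.1. Fixing variables

Take a nonempty set $C\subseteq N$, and put

$$g(x)=h(a(C)+x)-h(a(C)),\qquad \lambda_j=-g(-a_j)\quad(j\in C).$$

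For a $k$-cover of $Y$, $g(x)=\max\{x,-\lambda\}$ and $\lambda_j=\min\{\lambda,a_j\}$. By convexity,

$$g(x)+g(x_0+x_1-x)\le g(x_0)+g(x_1)\quad\text{whenever $x$ lies between $x_0$ and $x_1$.}\tag{3}$$

Since $g(0)=0$, it follows that $g(x)+g(x')\le g(x+x')$ when $x$ and $x'$ have the same sign.

An inequality $\pi y\le\pi_0+s$ that is tight at $p(C)$ can be written

$$h(a(C))-\sum_{j\in C}\gamma_j(1-y_j)+\sum_{l\in N\setminus C}\alpha_ly_l\le s.\tag{4}$$

Let $F_\gamma(S,u)=\gamma(S)+g(u-a(S))$. Evaluating (4) at $p((C\setminus S)\cup U)$ shows that it is valid for $Y_h$ if and only if

$$\alpha(U)\le F_\gamma(S,a(U))\qquad\text{for all }S\subseteq C,\ U\subseteq N\setminus C.\tag{5}$$

When the variables outside $C$ are fixed at zero, their exact lifting function is therefore

$$\phi_\gamma(u)=\min_{S\subseteq C}F_\gamma(S,u).\tag{6}$$

The key step is to split a solution of (6) for $u+v$ into solutions for $u$ and for $v$.

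**Proposition 2.** *Let $S\subseteq C$ and $k\in C$, with $a_k\ge a_j$ for all $j\in S$. Let $\gamma\in R^C$ satisfy $\gamma_k=\lambda_k$. For all $u,v\ge0$ there are sets $S'\subseteq S$ and $S''\subseteq S\cup\{k\}$, both empty if $S$ is empty, such that*
$$F_\gamma(S',u)+F_\gamma(S'',v)\le F_\gamma(S,u+v).$$

*Proof.* Put $x_0=u+v-a(S)$. We choose $S'\subseteq S$ and $K\in\{\emptyset,\{k\}\}$, with $K$ disjoint from $S\setminus S'$, such that $x=u-a(S')$ lies between $x_0$ and $x_1=-a(K)$.

If $a(S)\le u$, take $S'=S$ and $K=\emptyset$. Then $0\le x\le x_0$.

Otherwise list the elements of $S$, starting with $k$ if $k\in S$. Let $S'$ be the shortest nonempty initial segment with $a(S')\ge u$. Its last element weighs at most $a_k$, so $-a_k\le x\le0$. Also $k\notin S\setminus S'$. Take $K=\emptyset$ if $x_0\le x$, and $K=\{k\}$ if $x_0>x$.

In every case let $S''=(S\setminus S')\cup K$. Then
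$$\gamma(S')+\gamma(S'')=\gamma(S)+\gamma(K),\qquad v-a(S'')=x_0+x_1-x.$$
By (3),
$$F_\gamma(S',u)+F_\gamma(S'',v)\le F_\gamma(S,u+v)+\gamma(K)+g(-a(K)).$$
The last two terms sum to zero for both choices of $K$. □

### 3.2. The inequalities and their facets

**Definition 2.** *Let $k$ be a heaviest element of $C$. A vector $\gamma\in R^C$ is admissible if $\gamma_k=\lambda_k$ and $\gamma_j\ge\lambda_j$ for all $j\in C$. Its generalized continuous cover inequality is*

$$h(a(C))-\sum_{j\in C}\gamma_j(1-y_j)+\sum_{l\in N\setminus C}\phi_\gamma(a_l)\,y_l\le s.\tag{7}$$

For $l\notin C$, let $\mathcal S_l$ be the family of sets attaining the minimum in (6) at $u=a_l$.

**Proposition 3.** *Let $h$ be convex and let $k$ be a heaviest element of $C$.*

i) *For every admissible $\gamma$, the function $\phi_\gamma$ is superadditive on $R_+$ and (7) is valid for $Y_h$.*

ii) *Inequality (4) is valid for $Y_h$ and tight at $p(C\setminus\{k\})$ if and only if*
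$$\gamma_k=\lambda_k,\qquad\gamma_j\ge\lambda_j\ \ (j\in C),\qquad \alpha_l\le F_\gamma(S,a_l)\ \ (l\notin C,\ S\subseteq C).\tag{8}$$

iii) *Every proper facet containing $p(C)$ and $p(C\setminus\{k\})$ has the form (7) with $\gamma$ admissible.*

iv) *For admissible $\gamma$, inequality (7) defines a facet if and only if $R^C$ is spanned by the vectors*
$$\chi^{\{j\}}\ \ (\gamma_j=\lambda_j)\qquad\text{and}\qquad\chi^S-\chi^{S'}\ \ (l\notin C;\ S,S'\in\mathcal S_l).$$

*Proof.* Superadditivity follows by applying Proposition 2 to a set attaining $\phi_\gamma(u+v)$. By the remark after (3), $F_\gamma(S,0)\ge\sum_{j\in S}(\gamma_j-\lambda_j)\ge0$, so $\phi_\gamma(0)=0$. Hence (8) implies, for all $S$ and $U$,
$$\alpha(U)\le\sum_{l\in U}\phi_\gamma(a_l)\le\phi_\gamma(a(U))\le F_\gamma(S,a(U)),$$
which is (5). Conversely, the inequalities in (8) are the cases $(S,U)=(\{j\},\emptyset)$ and $U=\{l\}$ of (5). Tightness at $p(C\setminus\{k\})$ means $\gamma_k=\lambda_k$. This proves i) and ii).

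By ii), the linear system (8) in $(\gamma,\alpha)$ describes the face of $\Pi$ on which the constraints for $C$ and $C\setminus\{k\}$ are active. By Proposition 1, its vertices are exactly the proper facets in iii). If $\alpha_l<\phi_\gamma(a_l)$, then $\alpha_l$ occurs in no active constraint and the point is not a vertex. This proves iii).

Finally let $\alpha_l=\phi_\gamma(a_l)$ for all $l\notin C$. The point $(\gamma,\alpha)$ is a vertex exactly when the system
$$\delta_j=0\ \ (\gamma_j=\lambda_j),\qquad \varepsilon_l=\delta(S)\ \ (l\notin C,\ S\in\mathcal S_l)$$
has only the solution $(\delta,\varepsilon)=0$. Eliminating $\varepsilon$ gives iv). □

For $\gamma=(\lambda_j)_{j\in C}$ all unit vectors appear in iv), so (7) defines a facet. We denote this lifting function by $\phi_C$. For general $h$ this case is the result of [14], after a change of sign. For $Y$ it is Proposition 7 of [12]. Choosing $k$ heaviest loses nothing there, because the continuous cover inequality does not depend on $k$.

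For other vectors $\gamma$ the choice of $k$ matters. Consider $2y_1+6y_2+2y_3+2y_4\le7+s$ with $C=\{1,2\}$, $k=1$ and $\gamma=(1,2)$. Then $\phi_\gamma(2)=\phi_\gamma(4)=1$. Formula (7) gives $y_1+2y_2+y_3+y_4\le2+s$, which the feasible point $y=(1,0,1,1)$, $s=0$ violates.

### 3.3. A closed form

Let $(k,C)$ be a $k$-cover for $Y$ with $k$ heaviest in $C$, and let $\gamma$ be admissible. Put $\tilde C=\{j\in C:a_j>\lambda\}$, $r=|\tilde C|$ and $\rho_j=a_j-\gamma_j$. For $0\le i\le r$, define
$$P_i=\min\{\gamma(S):S\subseteq\tilde C,\ |S|=i\},\qquad Q_i=\max\{\rho(S):S\subseteq\tilde C,\ |S|\le i\},$$
and set $P_{r+1}=+\infty$. Both sequences are found by sorting.

**Definition 3.** *A number $u$ has index $i\in\{0,\dots,r\}$ if every $S\subseteq\tilde C$ satisfies $a(S)\le u+\lambda$ when $|S|\le i$, and $a(S)\ge u+\lambda$ when $|S|>i$.*

A number $u\ge0$ has an index unless, for some $i$, $u+\lambda$ lies strictly between the total weights of the $i$ lightest and the $i$ heaviest elements of $\tilde C$. In particular, every $u\ge0$ has an index if the weights in $\tilde C$ are equal.

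**Proposition 4.** *In this setting, for every real $u$ and every $i\in\{0,\dots,r\}$,*
$$\phi_\gamma(u)\ge\min\{P_{i+1}-\lambda,\ u-Q_i\}.\tag{9}$$
*Equality holds if $u$ has index $i$. The minimizers in (6) contained in $\tilde C$ are then the sets attaining $P_{i+1}$, if the first term attains the minimum in (9), together with the sets attaining $Q_i$, if the second does.*

*Proof.* Here $F_\gamma(S,u)=\max\{\gamma(S)-\lambda,\ u-\rho(S)\}$, and all $\gamma_j$ are positive. An element $j\in C\setminus\tilde C$ has $\rho_j\le0$, so deleting it from $S$ increases neither term. We may thus assume $S\subseteq\tilde C$.

If $|S|>i$, the first term is at least $P_{i+1}-\lambda$. If $|S|\le i$, the second is at least $u-Q_i$. This proves (9).

The first term minus the second equals $a(S)-u-\lambda$. So if $u$ has index $i$, then $F_\gamma(S,u)$ equals the first term for $|S|>i$ and the second for $|S|\le i$. The remaining claims follow. □

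By Proposition 3 ii), the right-hand side of (9) gives valid coefficients whatever the weights outside $C$ are.

**Example (continued).** Take $\gamma=(2,4,4,3,3,3)$, so that $\rho=(7,5,5,4,4,4)$. The weights 18 and 26 have indices 2 and 3, and
$$\phi_\gamma(18)=\min\{8-2,\,18-12\}=6,\qquad\phi_\gamma(26)=\min\{11-2,\,26-17\}=9.$$
Thus (7) is inequality (2), with
$$\mathcal S_7=\{\{1,2\},\{1,3\},\{1,4,5\},\{1,4,6\},\{1,5,6\}\},\qquad\mathcal S_8=\{\{1,2,3\},\{1,4,5,6\}\}.$$
A vector $\delta$ orthogonal to the vectors in Proposition 3 iv) satisfies $\delta_1=0$, $\delta_4=\delta_5=\delta_6$, $\delta_2=\delta_3=2\delta_4$ and $2\delta_2=3\delta_4$. Hence $\delta=0$, and (2) defines a facet.

Since $\phi_\gamma(44)=17>6+9$, no tight point has $y_7=y_8=1$. There are therefore nine tight points: $p(C)$, $p(C\setminus\{1\})$, and the seven given by $\mathcal S_7$ and $\mathcal S_8$. Five have weight below 46 and four have weight above 46. A facet from either knapsack family of [12] would need eight tight points of weight at most 46, or eight of weight at least 46.

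The other three families need two tight points that differ in a single binary variable $y_k$. They also need a third whose binary part differs from theirs in only one variable besides $y_k$. Here the only such pair is $p(C),p(C\setminus\{1\})$, and every other tight point differs from it in at least two further binary variables. So (2) lies in none of the five families. □

### 3.4. Generalized continuous reverse cover inequalities

For a $k$-reverse-cover $(k,T)$ and $\beta\in R^T$, let
$$\psi_\beta(u)=\max_{S\subseteq T}\big[\beta(S)-(a(S)-u-\mu)^+\big].$$
We write $\psi_T$ for the case $\beta_j=(a_j-\mu)^+$.

**Proposition 5.** *Let $(k,T)$ be a $k$-reverse-cover for $Y$ with $k$ heaviest in $T$. If $\beta_k=a_k-\mu$ and $\beta_j\le(a_j-\mu)^+$ for $j\in T$, then $\psi_\beta$ is subadditive on $R_+$, and*
$$\sum_{j\in T}\beta_jy_j-\sum_{l\in N\setminus T}\psi_\beta(a_l)(1-y_l)\le s\tag{10}$$
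*is valid for $Y$. Every proper facet containing $p(N\setminus T)$ and $p((N\setminus T)\cup\{k\})$ has this form.*

*Proof.* Complementing all binary variables turns $Y$ into $Y_{\bar h}$ with $\bar h(x)=(a(N)-b-x)^+$. Apply Proposition 3 to $\bar h$ and the set $T$, with $\gamma=-\beta$. Then $g(x)=(-x-\mu)^+$, $\lambda_j=-(a_j-\mu)^+$ and $\phi_\gamma=-\psi_\beta$, and (7) becomes (10). □

The facet criterion of Proposition 3 iv) carries over under the same substitution. The case $\psi_T$ is Proposition 9 of [12].

### 3.5. Bounds for arbitrary liftings

We now drop the assumption that $k$ is heaviest. Proposition 10 of [12] gives the bounds below for sequential liftings, with $a_j$ in place of $\psi_T(a_j)$ and $0$ in place of $\phi_C(a_l)$. The sharper version is in the spirit of the Balas–Zemel bounds for pure knapsacks [5].

**Proposition 6.** *Let $(k,C)$ be any $k$-cover for $Y$, and put $T=(N\setminus C)\cup\{k\}$ and $\mu=a_k-\lambda$. Every facet $\pi y\le\pi_0+s$ containing $p(C)$ and $p(C\setminus\{k\})$ satisfies*
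$$\min\{\lambda,a_j\}\le\pi_j\le\psi_T(a_j)\quad(j\in C\setminus\{k\}),\qquad \phi_C(a_l)\le\pi_l\le(a_l-\mu)^+\quad(l\notin C).$$
*The continuous cover inequality attains all the lower bounds, and the continuous reverse cover inequality attains all the upper bounds.*

*Proof.* Write the facet as (4), so that $\pi=(\gamma,\alpha)$, and let $\gamma^0=(\lambda_j)_{j\in C}$. By (5), $\gamma\ge\gamma^0$.

Let $l\notin C$. The facet does not lie in the hyperplane $y_l=0$, so (5) holds with equality for some $(S,U)$ with $l\in U$. Put $v=a(U\setminus\{l\})$. Apply Proposition 2 to $\gamma^0$, with a heaviest element of $S$ in the role of $k$ if $S\ne\emptyset$. It gives $S',S''\subseteq S$ with
$$F_{\gamma^0}(S,a(U))\ge F_{\gamma^0}(S',a_l)+F_{\gamma^0}(S'',v).$$
Add $(\gamma-\gamma^0)(S)\ge(\gamma-\gamma^0)(S'')$ and use (5):
$$\alpha(U)=F_\gamma(S,a(U))\ge\phi_C(a_l)+F_\gamma(S'',v)\ge\phi_C(a_l)+\alpha(U\setminus\{l\}).$$
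This proves the lower bounds. The argument holds for any convex $h$, and applying it to $\bar h$ and $T$ gives the upper bounds. The two inequalities named have the stated coefficients, and both are tight at $p(C)$ and $p(C\setminus\{k\})$. □

## 4. The number of facets

The freedom in $\gamma$ can produce almost as many facets as Proposition 1 allows.

**Proposition 7.** *For every sufficiently large $n$ there is a set $Y$ with $n$ binary variables and integer weights at most $4n^3$, and a $k$-cover $(k,C)$ with $k$ heaviest in $C$, for which (7) gives at least*
$$\Big(\frac{n}{11\log_2n}\Big)^n$$
*distinct facets. Each of these facets has its lifting coefficients given by (9) with equality, and is a lifted continuous cover inequality for $(k,C)$.*

*Proof.* Put $m=\lceil\log_2n\rceil$ and $t=\lfloor(n-1)/(m+2)\rfloor$. Let $\lambda$ be the power of two with $n^2\le\lambda<2n^2$.

*The instance.* Let $C=\{k\}\cup D\cup\{c_1,\dots,c_t\}$ with $|D|=tm$, and set
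$$a_j=2\lambda\quad(j\in D\cup\{k\}),\qquad a_{c_i}=2\lambda-i,\qquad b=a(C)-\lambda.$$
Then $\tilde C=C$. Outside $C$ take elements $l_1,\dots,l_t$ with
$$a_{l_i}=(2q_i-1)\lambda,\qquad q_i=2+(i-1)(m+1).$$
Any remaining elements are copies of $l_1$. All weights are at most $4n^3$.

A subset of $C$ with at most $q_i$ elements weighs at most $2q_i\lambda=a_{l_i}+\lambda$. A larger subset weighs at least $2(q_i+1)\lambda-t(t+1)/2>2q_i\lambda$. So $a_{l_i}$ has index $q_i$.

*The facets.* Take any ordered partition $(D_1,\dots,D_t)$ of $D$ into sets of size $m$, and define
$$\gamma_k=\gamma_{c_i}=\lambda,\qquad\gamma_j=\lambda+i\quad(j\in D_i).$$
This vector is admissible. We have $\rho_k=\lambda$, and $\rho_j=\lambda-i>0$ on $E_i=D_i\cup\{c_i\}$. The sets attaining $Q_{q_i}$ are therefore
$$S_{ij}=\{k\}\cup E_1\cup\dots\cup E_{i-1}\cup\{j\},\qquad j\in E_i.$$
Since $q_it<\lambda$, we have $Q_{q_i}\ge q_i(\lambda-t)>(q_i-1)\lambda$. It follows that
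$$a_{l_i}-Q_{q_i}<q_i\lambda\le P_{q_i+1}-\lambda.$$
By Proposition 4, $\phi_\gamma(a_{l_i})=a_{l_i}-Q_{q_i}$ and every $S_{ij}$ belongs to $\mathcal S_{l_i}$. The differences of these sets give $\chi^{\{j\}}-\chi^{\{c_i\}}$ for $j\in D_i$. Together with $\chi^{\{k\}}$ and the vectors $\chi^{\{c_i\}}$, they span $R^C$. Hence (7) defines a facet, and different partitions give different facets.

*The lifting sequence.* Release the variables in the order
$$c_1,\ l_1,\ D_1,\ c_2,\ l_2,\ D_2,\ \dots,\ c_t,\ l_t,\ D_t,$$
followed by the copies of $l_1$. Each variable has a tight point at which it leaves its fixed value while all later variables keep theirs:

- for $c_i$, the point $p(C\setminus\{c_i\})$;
- for $l_i$, the point $p((C\setminus S_{ic_i})\cup\{l_i\})$, and similarly for each copy of $l_1$;
- for $j\in D_i$, the point $p((C\setminus S_{ij})\cup\{l_i\})$.

At each step the restriction of (7) is valid, and this point shows that its newest coefficient cannot be strengthened. By induction, sequential lifting produces (7).

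*The count.* The number of partitions is $(tm)!/(m!)^t\ge(t/e)^{tm}$. We have $n-tm\le2t+m+2$ and $tm\le n$, and for large $n$ also $1\le t/e\le2^m$. Therefore
$$(t/e)^{tm}\ge(t/e)^n\,2^{-m(2t+m+2)}\ge\Big(\frac t{4e}\Big)^n2^{-m(m+2)}.$$
The bound follows because $t=(1-o(1))\,n/\log_2n$, $m(m+2)=o(n)$ and $4e<11$. □

With Proposition 1, this shows that the largest possible number of facets of conv($Y$) is $n^{(1-o(1))n}$.

These facets give $t+1$ different coefficients to variables of the same weight. In a mingling or $n$-step mingling inequality derived from the defining row [3], [4], the coefficient of a binary variable depends only on its weight, on whether it is complemented, and on whether it belongs to the chosen set of large items. For large $n$ the facets above are therefore not of those types.

The count transfers to pure knapsack polytopes. For general 0-1 polytopes, superexponentially many facets were first obtained by Bárány and Pór [6]. We also recall an almost factorial construction by Castillo and Ferroni [7], which we have not consulted. We claim no priority for general 0-1 polytopes, or for the device of writing a height variable in binary.

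**Proposition 8.** *For every sufficiently large $n$ there is a 0-1 knapsack polytope in $n+O(\log n)$ variables, with integer weights at most $4n^3$, that has at least $(n/(11\log_2n))^n$ facets.*

*Proof.* Use the instance above, with $\lambda=2^d$. Let $w\in Z^{2d+1}$ consist of three copies of 1 and two copies of each of $2,4,\dots,2^{d-1}$. Replace $s$ by $wz$ with $z$ binary. After complementing $z$, this is a pure knapsack set, and each inequality of Proposition 7 remains valid.

The $n+1$ affinely independent tight points of the lifting sequence have integer values of $s$ in $[0,\lambda]$. Every integer in $[0,\lambda+1]$ has the form $wz$. So the new face maps under $(y,z)\mapsto(y,wz)$ onto a set of dimension $n$. It is not the whole polytope, since the points with $y=\chi^C$ and $wz=\lambda+1$ are feasible and not tight.

It remains to show that the fibre over $p(C)$ has dimension $2d$. For each $i\in\{0,\dots,d-1\}$, two copies of $2^i$ and one copy of each larger power solve $wz=\lambda$. Suppose a linear form is constant on these solutions. The case $i=0$ shows that it has a common coefficient $\theta_i$ on all copies of $2^i$. Comparing the cases $i-1$ and $i$ gives $\theta_i=2\theta_{i-1}$. The form is thus a multiple of $w$. Hence the face has dimension $n+2d$ and is a facet. Distinct inequalities give distinct facets, as they have the same coefficients on $z$. □

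## 5. Computational aspects

Each constraint in (8) involves at most one variable outside $C$, so all optimization takes place inside the cover. Let $n_1,\dots,n_f$ be the multiplicities of the distinct weights in $\tilde C$, and put $M=\prod_i(1+n_i)$. This is polynomial in $n$ if $f$ is bounded or if $|\tilde C|=O(\log n)$.

**Proposition 9.** *Let $Y$ have integer data, and let $(k,C)$ be a $k$-cover with $k$ heaviest in $C$. The following can be found in time polynomial in $M$ and the input size:*

i) *the lifted continuous cover inequality for any given sequence;*

ii) *for rational $y^*\in[0,1]^n$, a facet maximizing $\pi y^*-\pi_0$ among all proper facets containing $p(C)$ and $p(C\setminus\{k\})$.*

*If every weight outside $C$ has an index, the time is polynomial in the input size alone.*

*Proof.* To solve (6), enumerate how many elements $S$ takes from each weight class of $\tilde C$, and take those with the smallest $\gamma_j$. If $u$ has an index, use Proposition 4 instead. This gives a separation oracle for (8). The objective in ii) is bounded on (8), so an optimal vertex can be found by the equivalence of separation and optimization [8].

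For i), let $C'\subseteq C$ and $U\subseteq N\setminus C$ be the variables already free, with $k\in C'$. Let $\phi'$ be (6) with $C'$ in place of $C$. Proposition 3 ii) applies to every restriction along the sequence, with the same function $g$. It shows that a new variable $l\notin C$ receives the coefficient $\phi'(a_l)$, and that a new variable $j\in C$ receives

$$\gamma_j=\max\Big\{\lambda_j,\ \max_{l\in U}\big[\alpha_l-\phi'(a_l-a_j)\big]\Big\}.\tag{11}$$

Since $\alpha_l\le\phi'(a_l)\le\phi'(a_l-a_j)+a_j$, we have $\gamma_j\le a_j$, with equality when $j\notin\tilde C$. Also $0\le\phi'(a_l)\le a_l$. Every coefficient is thus an integer between zero and its weight, and the enumeration above evaluates (11).

Finally suppose that $a_l$ has index $i$, and put $r'=|C'\cap\tilde C|$. With respect to $C'$, the weight $a_l$ has index $\min\{i,r'\}$. For $j\in\tilde C\setminus C'$, the number $a_l-a_j$ has index $\min\{i-1,r'\}$ if $i\ge1$, while $\phi'(a_l-a_j)=-\lambda$ if $i=0$. So Proposition 4 supplies all the values needed. □

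The bound in terms of $M$ places no condition on the weights outside $C$. Grouping items by weight is also used by Hojny and Roy [10] for pure knapsacks with few distinct weights.

## 6. Comments

The superadditivity behind the continuous cover inequality needs only two tight points, given by the cover with and without a heaviest element. Keeping those two points and releasing the other coefficients describes every proper facet through them. The substitutions in Section 5 of [12] turn (7) and (10) into valid inequalities for single node flow sets. We have not studied when the results are facets.

Propositions 3 and 5 do not describe facets that contain no pair of points of the required kind. When $k$ is heaviest in neither $C$ nor $T$, we obtain only the bounds of Proposition 6. For general weights and $\gamma$, evaluating (6) is a knapsack problem on $C$, and (9) gives only a lower bound. We have not addressed the choice of the cover in separation, and we report no computational experiments.

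## References

1. Ahmed, S., Atamtürk, A. (2011): Maximizing a class of submodular utility functions. Math. Program. **128**, 149–169
2. Atamtürk, A. (2003): On the facets of the mixed-integer knapsack polyhedron. Math. Program. **98**, 145–175
3. Atamtürk, A., Günlük, O. (2010): Mingling: mixed-integer rounding with bounds. Math. Program. **123**, 315–338
4. Atamtürk, A., Kianfar, K. (2012): $n$-step mingling inequalities: new facets for the mixed-integer knapsack set. Math. Program. **132**, 79–98
5. Balas, E., Zemel, E. (1978): Facets of the knapsack polytope from minimal covers. SIAM J. Appl. Math. **34**, 119–148
6. Bárány, I., Pór, A. (2001): On 0-1 polytopes with many facets. Adv. Math. **161**, 209–228
7. Castillo, F., Ferroni, L. (2026): Almost factorial many facets for 0/1-polytopes. Preprint (cited from memory)
8. Grötschel, M., Lovász, L., Schrijver, A. (1988): Geometric Algorithms and Combinatorial Optimization. Springer
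9. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P. (2000): Sequence independent lifting in mixed integer programming. J. Comb. Optim. **4**, 109–129
10. Hojny, C., Roy, C. (2024): Computational aspects of lifted cover inequalities for knapsacks with few different weights. arXiv:2412.14919
11. Li, K., Wang, Y.-R., Chen, W.-K., Dai, Y.-H. (2026): On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358
12. Marchand, H., Wolsey, L.A. (1999): The 0-1 knapsack problem with a single continuous variable. Math. Program. **85**, 15–33
13. Richard, J.-P.P., de Farias, I.R., Nemhauser, G.L. (2003): Lifted inequalities for 0-1 mixed integer programming: basic theory and algorithms. Math. Program. **98**, 89–113
14. Shi, X., Prokopyev, O.A., Zeng, B. (2022): Sequence independent lifting for a set of submodular maximization problems. Math. Program. **196**, 69–114
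15. Wolsey, L.A. (1977): Valid inequalities and superadditivity for 0-1 integer programs. Math. Oper. Res. **2**, 66–77
16. Ziegler, G.M. (2000): Lectures on 0/1-polytopes. In: Polytopes – Combinatorics and Computation, DMV Seminar 29, pp. 1–41. Birkhäuser
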